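# 任意の例の列に対して収束する RPNI の状態統合戦略について

Claude

*Autonomous unpublished manuscript*

$k\ge2$ 文字のアルファベットを固定する．状態の対を適切に順序づけると，RPNI は，正則言語の正しくラベルづけされた任意の例の列に対して，その列と矛盾しないオートマトンに収束する．固定された対の順序で達成できる最悪誤り回数の最適値は，目標 DFA の状態数について三重指数的である．一方，状態の固定された全順序では，この収束は保証できない．

# On State-Merging Strategies of RPNI that Converge on Every Sequence of Examples

The convergence of RPNI is usually proved under the assumption that every string is eventually presented. This paper removes that assumption and determines the price. Fix an alphabet of $k\ge2$ letters. We construct a polynomial-time total order on *pairs* of states under which RPNI converges on every correctly labeled sequence of examples of a regular language, to an automaton that agrees with the whole sequence. For targets with an $n$-state DFA, its worst-case number of mistakes is

$$2^{2^{2^{(k-1)n\log_2 n\,\pm\,O(n)}}}.$$

Up to the $O(n)$ term, this is optimal among all merging orders chosen without looking at the negative examples. In contrast, no fixed order on *states* and no fixed well-order on pairs guarantees such convergence. Over four or more letters, ordering states fails even when the order may depend on the sample and on the target.

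## 1 Introduction

RPNI, due to Oncina and García [2], builds the prefix tree of a positive sample and merges its states as long as no negative example becomes accepted. The order in which it works is its *state-merging strategy* (SMS). Numai and Kobayashi [1] allowed any total order on strings as an SMS and proposed a sufficient condition for identification in the limit [3]. One of their motives was that a wider choice of SMS affects the efficiency of convergence.

Several other results concern this choice. De la Higuera, Oncina and Vidal [4] compared the characteristic samples of data-independent and data-dependent strategies. García et al. [5] proved convergence for a large family of merging orders. In these results the learner is safe once certain particular strings have arrived. Those strings may never arrive when the examples come from a restricted source [7], or are counterexamples returned by a verifier [6]. Even when they do arrive, the results do not bound the number of errors made in the meantime.

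We therefore ask whether some SMS makes RPNI converge on *every* sequence of examples, and how few mistakes the best SMS makes. Our answers hold both for the original merge operation and for the variant that restores determinism after each merge. The alphabet has $k\ge2$ letters, the target has a complete DFA with $n$ states, and $\tau(n)=(k-1)n\log_2n$.

1. One fixed, polynomial-time order on pairs of states converges on every sequence. Its outputs have at most $2^{2^{\tau(n)+O(n)}}$ states, however large the sample is, and it makes at most $2^{2^{2^{\tau(n)+O(n)}}}$ mistakes (Theorem 1).
2. Both bounds are optimal up to the $O(n)$ term. The lower bounds hold for every learner that merges until no merge is possible, provided its *first* attempted merge is chosen without the negative examples (Theorem 2).
3. Every fixed order on states, hence every SMS in the sense of [1], makes infinitely many mistakes on some sequence. So does every fixed well-order on pairs (Theorem 3).
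4. For $k\ge4$, a single language and a single set of examples defeat every way of ordering states, including data-dependent ways (Theorem 4).

For comparison, the halving method [8], which is computationally inefficient, makes $O(n\log n)$ mistakes. Identification by enumeration converges on restricted sources [3, 7]. Angluin [9] showed that DFAs cannot be learned in polynomial time from equivalence queries alone. To our knowledge, no data-independent SMS was known to have a mistake bound depending only on $n$, and no lower bound of the above magnitude was known for such strategies.

The construction was suggested by a feature of [1]. That paper admits orders with an infinite descending part, provided every DFA eventually treats the strings of that part alike. We use such descending parts to perform merges that need no evidence. The underlying notion of closeness is the usual profinite one [11], and the running time is controlled by a truncation in the manner of Pitt [10]. The conjecture of [1], which concerns complete presentations, is a different question and is not treated here.

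## 2 Preliminaries

### 2.1 Finite Automata

The alphabet $\Sigma$ has $k\ge2$ letters, and constants in $O(\cdot)$ may depend on $k$. Logarithms are binary. The empty string is $\lambda$, and $Pr(X)$ is the set of prefixes of strings in $X$. We write $w[i,j]$ for the factor of $w$ formed by letters $i+1,\dots,j$. A *run* of a string is a maximal nonempty factor consisting of one repeated letter. A nonempty string is *primitive* if it is not a power of a shorter string.

For a complete DFA $A$, let $A(w)$ be the state reached on $w$. We say that $A$ *separates* $u$ and $v$ if $A(u)\ne A(v)$. It is a *permutation automaton* if each letter permutes its states. By $\mathcal{REG}_n$ we denote the languages accepted by complete DFAs with at most $n$ states.

A *sample* of $L$ is a pair $S=(S_+,S_-)$ of finite sets with $S_+\subseteq L$ and $S_-\cap L=\emptyset$. We regard a partition $\pi$ of $Pr(S_+)$ as a quotient of the prefix tree automaton. Its states are its blocks. The block of $\lambda$ is initial, and the blocks meeting $S_+$ are final. For each $ua\in Pr(S_+)$ there is an $a$-edge from the block of $u$ to that of $ua$.

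The partition *identifies* two strings if they share a block, and it is *consistent* if $L(\pi)\cap S_-=\emptyset$. We write $\pi\le\pi'$ if $\pi$ refines $\pi'$. In that case $L(\pi)\subseteq L(\pi')$. Two further facts are immediate.

**(F1)** If $A$ accepts $L\supseteq S_+$ and separates no two strings identified by $\pi$, then $L(\pi)\subseteq L$.

**(F2)** Suppose that $w\in S_+\subseteq Pr(\{w\})$. We then name the prefixes of $w$ by their lengths and call them *positions*. If $y$ labels a closed walk at the block of position $i$, then inserting $y$ into $w$ at $i$ gives a string of $L(\pi)$. Any number of such insertions can be made at once. If $\pi$ identifies $i<j$, we may take $y=w[i,j]$.

The operation $\mathrm{merge}(\pi,u,v)$ has two variants. The *plain* variant, used in [1], unites the blocks of $u$ and $v$. The *folding* variant then keeps uniting two $a$-successors of a common block until the automaton is deterministic. For both variants:

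**(F3)** If $\pi\le\sigma$, where $\sigma$ is deterministic and identifies $u$ and $v$, then $\mathrm{merge}(\pi,u,v)\le\sigma$.

Unless stated otherwise, all results hold for both variants.

### 2.2 Total Orders

A *state order* is a total order on $\Sigma^*$. A *pair order* is a total order on the two-element subsets of $\Sigma^*$.

A *state-by-state execution* starts from the partition into singletons and visits the strings of $Pr(S_+)$ one at a time. Suppose that $v$ is being visited and its block contains no previously visited string. If $\mathrm{merge}(\pi,u,v)$ is consistent for some previously visited $u$, then one such merge, chosen arbitrarily, is performed. In all other cases the partition is unchanged.

RPNI with a state order, as in [1, 2], visits the strings in that order. Red-blue algorithms [12] are also state-by-state executions when they work on the positive prefix tree and promote only states that cannot be merged with a red state.

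### 2.3 IIL Framework and Mistakes

A *presentation* of $L$ is any infinite sequence of strings labeled according to $L$. Its *domain* is the set of strings occurring in it. It is *complete* if its domain is $\Sigma^*$, which is the usual setting of identification in the limit (IIL).

A *learner* outputs, after each example, an automaton that classifies all examples so far correctly. While $S_+=\emptyset$, our algorithms output a one-state automaton for the empty language. A *mistake* occurs when the current output misclassifies the next example.

Over all $L\in\mathcal{REG}_n$ and all presentations of $L$, let $\mathrm{Mis}(n)$ be the supremum of the number of mistakes. Let $\mathrm{Size}(n)$ be the supremum of the number of states of an output.

**Lemma 1.** *If $\mathrm{Size}(n)=s<\infty$, then $\mathrm{Mis}(n)\le2^{ks^2+s}$.*

*Proof.* An output that makes a mistake accepts a language different from those of all later outputs. Automata with at most $s$ states accept at most $2^{ks^2+s}$ languages. □

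## 3 Rigid Partitions

This section introduces a family of quotients that an adversary can refute one at a time. Throughout it, $S_+=\{w\}$ and $N=|w|$.

A partition is *rigid* if it satisfies the following conditions, where $q\cdot z$ is the state reached from $q$ on $z$.

- **(R1)** Every letter acts on the blocks as a partial injective function.
- **(R2)** If $q\cdot z^e=q$ for some $e\ge1$, then $q\cdot z=q$.

These conditions are zero-reversibility [13] and counter-freeness [14].

Given positions $i<j$, let $p$ be the length of the primitive string of which $w[i,j]$ is a power. Let $[s,t]\supseteq[i,j]$ be the maximal interval such that $w[s,t]$ has period $p$. The *lasso* $\Lambda(i,j)$ identifies the positions of $[s,t]$ that are congruent modulo $p$, and no others. It consists of a path from $0$ to $s$, a cycle of length $p$ with a primitive label, and a path from $t$ to $N$.

**Lemma 2.** *The lasso identifies $i$ and $j$ and satisfies (R1). Every string readable from its initial state has the form $\alpha\beta^e\gamma$, where $e\ge0$ and $\alpha,\beta,\gamma$ are factors of $w$.*

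*Proof.* The first claim holds because $p$ divides $j-i$. Only the block of $t$ can have two outgoing edges, and only the block of $s$ can have two incoming edges. In each case the two labels differ, by the maximality of $[s,t]$.

A walk that never reaches $s$ reads a prefix of $w$. Any other walk reads $w[0,s]$, then a power of $w[s,s+p]$, and then does not return to the block of $s$. The remaining string is a prefix of $w[s,s+p]$ or of $w[t-r,N]$, where $r=(t-s)\bmod p$. □

**Lemma 3.** *Suppose that $w$ has no factor $y^E$ with $y\neq\lambda$. Then any two distinct positions are identified by at least $2^m$ rigid partitions, where*

$$m=\frac{N}{4kE^2}-1-2\log N .$$

*Proof.* Consider the lasso of the two positions. Since $t-s<Ep$, it has $s+p+N-t\ge N/E$ edges. Cutting it at the blocks of $s$ and $t$ gives at most four arcs, each labeled by a factor of $w$. Fix an arc with at least $N/(4E)$ edges.

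The label of this arc has at least $N/(4E^2)$ runs. Discard the first and the last. Some letter $b$ forms at least $N/(4kE^2)-1$ of the remaining runs. Call these runs *available*.

To *contract* an available run is to unite all states on it, including both ends. The new state has a $b$-loop, one other incoming edge and one other outgoing edge. Neither of these two edges is labeled $b$. Available runs have no states in common. Hence contracting any set of them preserves (R1), and different sets give different partitions. It remains to secure (R2).

(I) Suppose that the arc is not on the cycle. A nonempty closed walk then stays on one $b$-loop or on the original cycle. In the first case (R2) is clear. In the second case its label $z^e$ is a power of the primitive string read around the cycle from $q$. Thus $z$ is also a power of that string, and $q\cdot z=q$.

(II) Suppose that the arc is on the cycle. Write the cyclic label as

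$$c_0b^{\ell_0}\,c_1b^{\ell_1}\cdots c_{R-1}b^{\ell_{R-1}}\qquad(c_h\in\Sigma-\{b\},\ \ell_h\ge0),$$

and call $c_hb^{\ell_h}$ *slot* $h$, with indices modulo $R$. The label is primitive. So for each prime $r$ dividing $R$, there are two slots with different labels whose indices are congruent modulo $R/r$. Choose two such slots for each $r$ and call them *protected*. At least $m$ available runs lie outside protected slots. Contract any set of these runs.

Let $q\cdot z^e=q$ with $z\ne\lambda$. This walk stays on the contracted cycle. If $z\in b^+$, it stays on a $b$-loop and we are done. Otherwise we may rotate $z$ so that it starts with a letter other than $b$, moving $q$ along the walk accordingly. By (R1), this does not change whether $q\cdot z=q$.

Now $z$ is a product of $\rho\ge1$ pieces of the form $cb^\ell$ with $c\ne b$. The walk labeled $zzz\cdots$ reads one piece in each successive slot. If $R$ divides $\rho$, then $q\cdot z=q$.

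Otherwise $\gcd(\rho,R)$ divides $R/r$ for some prime $r$. The indices of the two slots protected for $r$ then differ by a multiple of $\rho$ modulo $R$. Hence the walk reads the same piece of $z$ in both. Neither slot was contracted, so their labels are equal, a contradiction. □

**Lemma 4.** *Let $\pi$ be any partition, and let $A$ be a permutation automaton that separates two positions identified by $\pi$. Let $\mathcal F$ be a set of rigid partitions such that $\pi\not\le\sigma$ for all $\sigma\in\mathcal F$. Then some $z\in L(\pi)$ satisfies $A(z)\ne A(w)$ and is rejected by every $\sigma\in\mathcal F$.*

*Proof.* List all pairs $i<j$ identified by $\pi$ in nondecreasing order of $i$. For each pair, insert $w[i,j]^{e_{ij}}$ into $w$ at position $i$, placing the insertions from left to right in list order. Choose the exponents independently and uniformly from $\{0,\dots,2c-1\}$, where $c=\mathrm{card}(\mathcal F)+1$. By (F2), the resulting string $z$ is in $L(\pi)$.

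Let $B$ be either a member of $\mathcal F$, or $A$ with $A(w)$ as its only final state. In both cases $B$ has one final state and its letters act injectively. Let $(i,j)$ be the first listed pair whose prefixes reach different states of $B$. Put $y=w[i,j]$, and let $q$ be the state reached on $w[0,i]$. Then $q\cdot y\ne q$.

Fix all exponents except $e_{ij}$. The earlier insertions are closed walks in $B$, so $B$ is in state $q$ when this insertion begins. If two values $e<e'$ of $e_{ij}$ both lead to acceptance, injectivity gives $q\cdot y^e=q\cdot y^{e'}$, and then $q\cdot y^{e'-e}=q$.

For rigid $B$ this contradicts (R2), so $B$ accepts $z$ with probability at most $1/(2c)$. For $B=A$ it is impossible when $e'=e+1$, so $A$ accepts with probability at most $1/2$. The sum of all these probabilities is less than $1$. □

## 4 Revision of RPNI

Algorithm 1 takes a pair order as its SMS. Unlike a state-by-state execution, it can merge within several groups of states before it compares one group with another.

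**Algorithm 1** RPNI with a pair order

> **Input:** a sample $(S_+,S_-)$ and a pair order $\lhd$
> **Output:** a consistent partition of $Pr(S_+)$
>
> $\pi:=$ the partition of $Pr(S_+)$ into singletons;
> **for** each pair $\{u,v\}\subseteq Pr(S_+)$, in increasing order for $\lhd$, **do**
> &emsp;$\pi':=\mathrm{merge}(\pi,u,v)$;
> &emsp;**if** $L(\pi')\cap S_-=\emptyset$ **then** $\pi:=\pi'$;
> **end for**
> **return** $\pi$;

Our lower bound uses only two properties of such algorithms. Call a learner *greedy with a blind start* if, whenever $S_+=\{w\}$ with $w\ne\lambda$, it outputs a consistent partition $\pi$ satisfying the following.

- **(G1)** No deterministic partition strictly coarser than $\pi$ is consistent.
- **(G2)** There is a pair $\varphi(w)$ of distinct positions, depending only on $w$, which $\pi$ identifies whenever some consistent deterministic partition identifies it.

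**Lemma 5.** *Algorithm 1 with any pair order, and RPNI with any state order, are greedy with a blind start. This remains true if the order is an arbitrary function of $S_+$.*

*Proof.* Let $\varphi(w)$ be the first pair of prefixes of $w$, or the first two prefixes of $w$, respectively. Then (G2) follows from (F3).

For (G1), suppose that $\sigma>\pi$ is deterministic and consistent. In Algorithm 1, every pair identified by $\sigma$ is merged when it is examined, by (F3). This contradicts $\sigma\neq\pi$.

In a state-by-state execution, take two blocks of $\pi$ contained in one block of $\sigma$. Let $u$ and $v$ be their first visited members, with $u$ visited before $v$. When $v$ was visited, its block contained no previously visited string, and merging it with $u$ was consistent by (F3). So $v$ was merged with a previously visited string, contrary to its choice. □

## 5 Correctness of RPNI and the Optimal Mistake Bound

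### 5.1 Definitions and Notation

We encode a complete DFA with $n$ states, all reachable, ignoring its final states. First write $n$ in unary. Number the states in breadth-first order, and list the $kn$ transitions in the order in which the search examines them. For each transition, write one bit saying whether it discovers a new state. If it does not, also write its target using $\lceil\log n\rceil$ bits. Exactly $(k-1)n+1$ targets are written, so the code has length $\tau(n)+O(n)$.

For $i\ge1$, let $A_i$ be the automaton whose code is the binary expansion of $i$ without its leading 1. If that string is not a code, let $A_i$ be the one-state automaton. Then $A_i$ has at most $i$ states and is computable in time polynomial in $i$.

The *depth* of a pair of distinct strings is

$$d(u,v)=\max\{\,j\le\min(|u|,|v|)\mid\text{none of }A_1,\dots,A_j\text{ separates }u\text{ and }v\,\}.$$

The pair order $\lhd^*$ puts pairs of greater depth first. Pairs of equal depth are ordered by increasing $|u|+|v|$, and then lexicographically. Two pairs can be compared in polynomial time, so Algorithm 1 with $\lhd^*$ runs in time polynomial in the total length of the sample.

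### 5.2 Proof of the Upper Bound

**Theorem 1.** *Algorithm 1 with $\lhd^*$ has the following properties.*

*(a) $\mathrm{Size}(n)\le2^{2^{\tau(n)+O(n)}}$ and $\mathrm{Mis}(n)\le2^{2^{2^{\tau(n)+O(n)}}}$.*

*(b) On every presentation of a regular language $L$, the outputs are eventually isomorphic to one automaton, which agrees with $L$ on the domain.*

*(c) If the presentation is complete, $L\ne\emptyset$, and folding is used, then this automaton is the minimal DFA of $L$ without a dead state.*

*Proof.* (a) Let $L\in\mathcal{REG}_n$. With suitable final states, some $A_J$ with $\log J\le\tau(n)+O(n)$ accepts $L$.

Write $u\approx v$ if $u=v$ or $d(u,v)\ge J$. Strings shorter than $J$ are related only to themselves. The other strings are grouped according to $(A_1(u),\dots,A_J(u))$. Hence $\approx$ is an equivalence with at most $k^J+J^J$ classes, and $u\approx v$ implies $ua\approx va$.

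The restriction $\sigma$ of $\approx$ to $Pr(S_+)$ is therefore deterministic. It is consistent by (F1). The algorithm begins by examining exactly the pairs identified by $\sigma$. By (F3), the current partition refines $\sigma$ throughout this phase, so all these merges are accepted. At the end of the phase the partition is $\sigma$.

Later merges cannot increase the number of blocks. Thus $\mathrm{Size}(n)\le k^J+J^J$, and Lemma 1 gives the mistake bound.

(b) We may assume that a positive example occurs. Name the states of $\sigma$ by their $\approx$-classes. As the sample grows, this automaton can only gain states, edges and final states. From some time on it is therefore a fixed automaton $G$, and the second phase of the algorithm works on quotients of $G$.

For two distinct states of $G$, only the first pair of strings representing them matters. After that pair is examined, the two states are either identified or cannot be merged for the rest of the execution. The pairs of depth less than $J$ are well-ordered by $\lhd^*$. Hence this first pair changes only finitely often as the sample grows.

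Each of the finitely many quotients of $G$ is either always consistent or eventually inconsistent. So from some time on, the second phase tries the same merges in the same order with the same results. The limit automaton classifies every presented example correctly.

(c) Consider an output $\pi$ after convergence. It is deterministic, accepts $L$, and has no useless state. Let $\nu$ partition $Pr(S_+)$ according to the residual $\{z\mid uz\in L\}$ of each string $u$. Then $\pi\le\nu$, and $\nu$ is deterministic and consistent. By (F3), every pair identified by $\nu$ was merged when examined. Hence $\pi=\nu$, and distinct states have distinct residuals. □

Since the outputs lie in a finite class depending only on $n$, the Occam bound [15] also applies. Put $s=\mathrm{Size}(n)$ and fix any distribution on $\Sigma^*$. Given at least $\varepsilon^{-1}(ks^2+s+\ln(1/\delta))$ independent examples, the output has error at most $\varepsilon$ with probability at least $1-\delta$.

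### 5.3 Proof of the Lower Bound

The goal of this subsection is the following theorem.

**Theorem 2.** *Every learner that is greedy with a blind start satisfies, for all large $n$,*

$$\mathrm{Mis}(n)\ge2^{2^{2^{\tau(n)-O(n)}}},\qquad \mathrm{Size}(n)\ge2^{2^{\tau(n)-O(n)}}.$$

*These bounds can be forced by one positive example followed by finitely many negative examples.*

We first need a long string on which every merge is wrong for some small target.

**Lemma 6.** *For all large $n$ there is a string $w$ with $\log|w|\ge(n!)^{k-1}/2^{k+1}$ such that any two distinct prefixes of $w$ are separated by some $n$-state permutation automaton.*

*Proof.* Let $T$ be the alternating group of degree $n$. We use three known facts.

- The proportion of pairs in $T^2$ that generate $T$ tends to $1$ as $n\to\infty$ (Dixon [16]).
- For $n\ge7$, the group $T$ is nonabelian and simple, and it has $n!$ automorphisms.
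- If $M$ surjective homomorphisms from a free group to a finite nonabelian simple group $T$ are pairwise inequivalent under $\mathrm{Aut}(T)$, then their product maps onto $T^M$ (Hall [17]).

For large $n$, at least half of the $(n!/2)^k$ maps $\Sigma\to T$ have a generating image. They fall into $M\ge(n!)^{k-1}/2^{k+1}$ classes under $\mathrm{Aut}(T)$. Taking one map from each class sends the letters to generators of $\Gamma=T^M$.

Let $N$ be the greatest length of a simple directed path in the Cayley digraph of $\Gamma$ for these generators. The bound $N=\Omega(\sqrt{|\Gamma|})$ is known for all connected vertex-transitive digraphs [18]. We include the short argument.

Run a depth-first search until the set $X$ of finished vertices has $|\Gamma|/2$ elements. Every successor of a vertex of $X$ is in $X$ or on the search stack, which is a simple path. Hence $|Xa-X|\le N+1$ for each generator $a$. Every $g\in\Gamma$ is a product of at most $N$ generators, so $|Xg-X|\le N(N+1)$. The average of $|Xg-X|$ over $g$ is $|\Gamma|/4$. Therefore

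$$N\ge\sqrt{|\Gamma|}/2-1\ge2^M .$$

Let $w$ label a simple path of length $N$. Two distinct prefixes of $w$ have different images in $\Gamma$, so they act as different permutations in some coordinate. That coordinate defines a permutation automaton. Choose as its initial state a point on which the two permutations differ. □

*Proof of Theorem 2.* Take $w$ from Lemma 6, and put $N=|w|$ and $E=n!$. A string $y^E$ acts as the identity in every $n$-state permutation automaton, so no nonempty $y^E$ is a factor of $w$. By Lemma 3, for large $n$ at least $2^{\sqrt N}$ rigid partitions identify $\varphi(w)$.

Choose an $n$-state permutation automaton $A$ that separates $\varphi(w)$. Let the target be

$$L=\{z\mid A(z)=A(w)\},$$

and present $w$ as a positive example. At each later step, let $\mathcal F$ be the set of rigid partitions that identify $\varphi(w)$ and are still consistent.

Suppose that $\mathcal F\ne\emptyset$, and let $\pi$ be the current output. By (G2), $\pi$ identifies $\varphi(w)$. By (G1), $\pi$ refines no member of $\mathcal F-\{\pi\}$. Lemma 4 gives a string $z\in L(\pi)-L$ rejected by every member of $\mathcal F-\{\pi\}$. Present $z$ as a negative example. The learner makes a mistake, and $\mathcal F$ loses at most one member.

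This forces at least $2^{\sqrt N}$ mistakes. By Lemma 1, $s=\mathrm{Size}(n)$ satisfies $ks^2+s\ge\sqrt N$. Both bounds follow because

$$\log\log N\ge(k-1)\log n!-k-1=\tau(n)-O(n).\qquad\square$$

The finite sequence in this proof can be continued to a complete presentation. Theorem 2 therefore holds in the usual IIL framework as well.

## 6 SMSs that Do Not Converge

Say that a learner *fails on* $(L,D)$ if $D\cap L\ne\emptyset$ and, for every sample of $L$ drawn from $D$ with $S_+\ne\emptyset$, its output misclassifies some string of $D$.

Such a learner converges on no presentation of $L$ with domain $D$. It also makes infinitely many mistakes if a misclassified string of $D$ is always presented next. By Lemma 1, its outputs on samples of $L$ then have unbounded size.

### 6.1 Fixed State Orders and Well-Orders

**Theorem 3.** *Let $k\ge2$. RPNI with any fixed state order fails on some $(L,D)$ with $L$ regular. The same holds for Algorithm 1 with any fixed well-order on pairs.*

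For a fixed order of either kind, let $\varphi(w)$ be the first pair tried among the prefixes of $w$, as in Lemma 5. Call an infinite string *thin* if it is not ultimately periodic and has $2^{o(\ell)}$ factors of length at most $\ell$.

**Lemma 7.** *Fix a state order or a pair order. Suppose that $x$ is thin and that a permutation automaton $A$ separates $\varphi(x[0,t])$ for infinitely many $t$. Then the corresponding learner fails on some $(L,D)$ with $L$ regular.*

*Proof.* Choose an infinite set $I$ of such $t$ on which $A(x[0,t])$ is a constant state $f$. Put

$$L=\{z\mid A(z)=f\},\qquad K=\{\alpha\beta^e\gamma\mid e\ge0,\ \alpha,\beta,\gamma\text{ are factors of }x\}.$$

Since $x$ is thin, $K$ contains $2^{o(\ell)}$ strings of length at most $\ell$. Let $D=D_+\cup D_-$, where

$$D_+=\{x[0,t]\mid t\in I\},\qquad D_-=\Sigma^*-(L\cup K).$$

Take a sample from $D$ with longest positive string $w$, and let $\varphi(w)=\{i,j\}$ with $i<j$. The first attempted merge gives a refinement of the lasso $\Lambda(i,j)$. By Lemma 2, it accepts only strings of $K$, so it is performed. Thus the output $\pi$ identifies $i$ and $j$.

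Suppose that $\pi$ accepts all of $D_+$. By König's lemma, $x$ labels an infinite walk in $\pi$, and this walk visits some state $q$ infinitely often. If all strings read between consecutive visits commuted, $x$ would be ultimately periodic. So there are closed walks at $q$ with noncommuting labels $y_1$ and $y_2$.

Let $E$ be the factorial of the number of states of $A$. The strings $z_1=y_1^{E|y_2|}$ and $z_2=y_2^{E|y_1|}$ are distinct, have equal length, and act as the identity in $A$.

Insert $w[i,j]$ into $w$ at position $i$, and insert any member of $\{z_1,z_2\}^m$ at a fixed position belonging to $q$. By (F2), this gives $2^m$ strings of $L(\pi)$, each of length $O(m)$. None is in $L$, because $A$ separates $i$ and $j$ and $w[i,|w|]$ acts as a permutation. For large $m$, one of them is also outside $K$. Hence $\pi$ accepts a string of $D_-$. □

*Proof of Theorem 3.* Let $a$ and $b$ be distinct letters. Consider the infinite strings

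$$x=(ab)^1g_1\,(ab)^2g_2\,(ab)^3g_3\cdots,\qquad g_h\in\{ba,aa,bb\}.\tag{1}$$

Equal adjacent letters occur infinitely often and with unbounded gaps, so $x$ is not ultimately periodic. A factor of length $\ell$ has $O(\sqrt\ell)$ such places, and it is determined by them and by its first letter. Hence every string (1) is thin.

(I) Suppose that $\varphi(x[0,t])$ is eventually a constant pair $\{i,j\}$ for some $x$ of the form (1), where $i<j$. The permutation automaton that counts length modulo $j+1$ separates this pair, and Lemma 7 applies. This case covers every well-order on pairs, since $\varphi(x[0,t])$ is nonincreasing in $t$.

(II) Suppose that we have a state order for which (I) never occurs. Let $A$ count the number of $a$'s minus the number of $b$'s modulo $5$. We construct $x$ in stages so that $A$ separates $\varphi(x[0,t])$ infinitely often.

Suppose that $w=(ab)g_1\cdots g_{h-1}(ab)^h$ has been fixed. Let $u$ be the least prefix of $w$ in the state order. Tentatively set $g_{h+1}=g_{h+2}=\dots=ba$. According as $g_h$ is $ba$, $aa$ or $bb$, the values of $A$ on all prefixes longer than $w$ lie in

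$$A(w)+\{4,0,1\},\qquad A(w)+\{1,2,3\},\qquad A(w)+\{2,3,4\}.$$

These three sets have no common element. Choose $g_h$ so that the corresponding set avoids $A(u)$.

Since (I) does not occur, the two least prefixes change at some first time $t>|w|$. The new pair is $\{u,x[0,t]\}$, and $A$ separates it. Fix the tentative string up to the end of some factor $(ab)^{h'}$ beyond position $t$, and start the next stage. The limit has the form (1), so Lemma 7 applies. □

### 6.2 Data-Dependent State Orders

**Theorem 4.** *Let $k\ge4$. There are $L\in\mathcal{REG}_6$ and $D\subseteq\Sigma^*$ such that every learner whose outputs come from state-by-state executions fails on $(L,D)$, however it chooses the visiting order and the merges.*

*Proof.* Use four letters $0,1,2,3$. Let $L$ consist of the strings over these letters in which a letter $e$ is immediately followed only by $e$ or $e+1 \bmod 4$. Let

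$$x=0^1\,1^2\,2^4\,3^8\,0^{16}\,1^{32}\cdots.$$

Let $D_+$ consist of the prefixes of $x$ that end at the end of its third or a later run. Let $D_-$ consist of the strings outside $L$ that contain, for each of the four letters, a run of that letter whose length is not a power of two. Put $D=D_+\cup D_-$.

Take a sample from $D$ with longest positive string $w$. For a nonempty set $X$ of positions, let $\pi_X$ be obtained from the singleton partition by uniting $X$, and then folding if that variant is used. Let $B$ be the block containing $X$.

**(Claim)** If one of the four letters, say $e$, is the last letter of no prefix in $X$, then $\pi_X$ is consistent.

*Proof of Claim.* The block $B$ has no incoming $e$-edge. Every other block either equals $\{\lambda\}$, or omits $\lambda$ and has exactly one incoming edge. These statements hold just after $X$ is united, and uniting two successors of a block under a common letter preserves them.

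Consider a run $e^s$ of an accepted string, read along $q_0,q_1,\dots,q_s$. The states $q_1,\dots,q_s$ differ from $B$, so each has only the incoming edge just used. The state $q_0$ is initial or is entered by another letter, so it has no incoming $e$-edge.

The state $q_s$ is final or is left by another letter. It therefore contains a position $v$ at the end of an $e$-run of $x$. Following the unique incoming edges backward gives $x[v-s,v]=e^s$ and $v-s\in q_0$. Position $v-s$ is not preceded by $e$. Hence $s$ is the length of a run of $x$, which is a power of two. So $\pi_X$ accepts no string of $D_-$. [*End of Claim*]

By the Claim, an execution keeps all visited strings in one block at least until they show three different last letters. Its output $\pi$ thus identifies positions $1\le i_1<i_2<i_3$ with three different last letters.

In $L$, only two letters may precede the letter that follows position $i_1$. One of them is the last letter at $i_1$. So for some $j\in\{i_2,i_3\}$, the string $y=w[i_1,j]$ has the property that $y^2$ is not a factor of any string of $L$.

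Suppose that $\pi$ accepts all of $D_+$. It then reads arbitrarily long powers of each letter $e$, so it has a closed walk labeled by a nonempty power of $e$. Repeating that walk gives a label $e^{m_e}$ such that $[m_e,m_e+3|w|]$ contains no power of two.

Using (F2), insert $y^2$ and the four strings $e^{m_e}$ into $w$. The result is accepted by $\pi$ and is not in $L$. The run containing the inserted $e^{m_e}$ has length in $[m_e,m_e+3|w|]$. Hence the result belongs to $D_-$. □

## 7 Conclusions

Over $k\ge2$ letters, Theorems 1 and 2 and Lemma 5 determine the best worst-case behavior that a fixed pair order can give RPNI:

$$\log\log\mathrm{Size}(n)=\tau(n)\pm O(n),\qquad\log\log\log\mathrm{Mis}(n)=\tau(n)\pm O(n).$$

One polynomial-time order attains both values for all large $n$. For every fixed state order, both quantities are infinite from some $n$ on.

### 7.1 Natures of State-Merging Algorithms

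In the classical analysis, a wrong merge is prevented by a negative example. When that example may be withheld, the order itself has to postpone wrong merges. By Lemma 7, along every thin string, the first pairs of a successful order must eventually escape separation by any given permutation automaton. This is an analogue for pairs of the up-to-1-state infinite condition of [1]. Infinite descending sequences, which are permitted in [1], are necessary here.

The three exponentials have separate causes. There are about $2^{\tau(n)}$ possible targets. Their product automaton has exponentially many more states, and it contains a long path on which no merge is safe for all targets. After one wrong merge on that path, a greedy learner can be led through exponentially many quotients of it.

The blind start cannot be dropped from Theorem 2. If the order may depend on the whole sample, it can put first the pairs not separated by a minimum consistent complete DFA. The output then has at most $n$ states, and Lemma 1 gives $2^{O(n^2)}$ mistakes.

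### 7.2 Future Works

The bounds of Theorem 1 are far too large for practical use, and we do not claim that $\lhd^*$ has polynomial characteristic samples. We do not know whether one fixed pair order can have polynomial characteristic samples and also converge on every presentation. We also leave open whether Theorem 4 extends to two or three letters.
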